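# Convex Ridge Bandits Reduce to Linear Bandits on Every Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit convex optimisation on a convex body in $\mathbb R^d$ with losses $f_t(x)=g_t(\langle x,\theta\rangle)$, where the direction $\theta$ and the convex links $g_t$ are unknown. We reduce this problem to the stochastic linear bandit on the same body. For a fixed link observed in Gaussian noise, the two minimax regrets agree up to logarithmic factors on every convex body. For adversarial links, the minimax regret lies, up to logarithmic factors, between those of the linear bandits with Gaussian noise and with noise of bounded variance. On a polytope with $N$ vertices this gives regret $\tilde O(\sqrt{dn\log N})$ over $n$ rounds, in place of $\tilde O(d\sqrt n)$. With two directions instead of one, the equivalence can fail by a factor $\tilde\Omega(\sqrt d)$.

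## 1 Introduction

Fix a convex body $\mathcal K\subset\mathbb R^d$, a non-empty set $\Theta$ of unit vectors and a horizon $n\ge\max(d,2)$, all known to the learner. Before play begins, an adversary commits to a direction $\theta\in\Theta$ and to losses $f_1,\dots,f_n:\mathcal K\to[0,1]$ of the form $f_t(x)=g_t(\langle x,\theta\rangle)$. The links $g_t$ are convex, but need not be monotone, smooth or Lipschitz. In round $t$ the learner picks $x_t\in\mathcal K$ and sees $f_t(x_t)$. The value of this game is
$$
\mathfrak R_n=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \sup_{x_\star\in\mathcal K}\ \mathbb E\Big[\sum_{t=1}^n \big(f_t(x_t)-f_t(x_\star)\big)\Big].
$$
We write $\mathfrak R_n^{\rm sto}$ for the value when all the losses are equal and the observations carry independent standard Gaussian noise.

Lattimore (2021) introduced the adversarial game and proved that $\mathfrak R_n=\tilde O(d\sqrt n)$, which is the regret of linear bandits on the worst bodies. On many bodies linear bandits are far easier. We ask whether an unknown convex link is free on those too.

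Let $\mathcal L$ be the set of functions $\ell:\mathcal K\to[0,1]$ of the form $b+c\langle x,\theta\rangle$ with $b,c\in\mathbb R$ and $\theta\in\Theta$. We use three benchmarks, each for a single unknown $\ell\in\mathcal L$:

- (a) $\mathfrak L_n$ is the minimax regret under standard Gaussian noise.
- (b) $\mathfrak L_n^{\rm var}$ is the minimax regret when playing $x$ returns a fresh sample from an unknown law $P_x$ with mean $\ell(x)$ and variance at most $1$.
- (c) $\mathfrak S_n$ is $n$ times the minimax simple regret in model (b). The simple regret is $\mathbb E[\ell(\hat x)]-\min\ell$, where $\hat x$ is recommended after $n$ rounds.

Clearly $\max(\mathfrak L_n,\mathfrak S_n)\le\mathfrak L_n^{\rm var}$. Throughout, $A\lesssim B$ means $A\le C(1+\log n)^CB$ for a universal constant $C$.

**Fact 1.** *If $\Theta$ is the whole sphere, then $\mathfrak L_n\ge\sqrt{dn}/6$ on every convex body.*

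The proof is in Section 7. Our main result is the following.

**Theorem 2.** *For every $\mathcal K$ and $\Theta$,*
$$
\mathfrak L_n\le\mathfrak R_n^{\rm sto}\lesssim\mathfrak L_n+\sqrt{dn}
\qquad\text{and}\qquad
\mathfrak L_n-1\lesssim\mathfrak R_n\lesssim\mathfrak L_n+\mathfrak S_n+\sqrt{dn}.
$$
*In particular, if $\Theta$ is the whole sphere, then on every convex body*
$$
\mathfrak L_n\le\mathfrak R_n^{\rm sto}\lesssim\mathfrak L_n
\qquad\text{and}\qquad
\mathfrak L_n\lesssim\mathfrak R_n\lesssim\mathfrak L_n^{\rm var}.
$$

The proof uses linear policies as black boxes, so it needs no formula for the benchmarks. Here is one explicit consequence.

**Corollary 3.** *Suppose there are $N\ge2$ points of $\mathcal K$ among which every $\ell\in\mathcal L$ attains its minimum to within $1/n$. Then $\mathfrak R_n\lesssim\sqrt{dn\log N}$.*

With unrestricted directions, this gives $\mathfrak R_n=\tilde\Theta(\sqrt{dn})$ on every polytope with polynomially many vertices. On the doubly stochastic $m\times m$ matrices the bound falls from $\tilde O(m^2\sqrt n)$ to $\tilde O(m^{3/2}\sqrt n)$.

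Theorem 2 is special to ridge functions.

**Theorem 4.** *There is a convex body in $\mathbb R^{d+1}$ with the following properties for all $n>d^6$. With unrestricted directions, $\mathfrak L_n^{\rm var}\lesssim\sqrt{dn}$. Under Gaussian noise, the minimax regret for convex losses $g(\langle x,\theta_1\rangle,\langle x,\theta_2\rangle)$ with values in $[0,1]$ is at least $d\sqrt n/51$.*

**Remark.** For adversarial links our bounds match whenever $\mathfrak S_n+\sqrt{dn}\lesssim\mathfrak L_n$. We do not know whether $\mathfrak S_n$ can be removed in general. The powers of $\log n$ are large and have not been optimised.

The proof starts from the observation that smoothing a ridge function along one direction, not orthogonal to $\theta$, smooths it in all directions. By dithering along a chord of $\mathcal K$, the learner can therefore extract an essentially unbiased linear signal. Convexity bounds the cost of dithering by the strength of that signal. So the adversary cannot cause regret without supplying the data needed to simulate a linear policy. The simulated policy lengthens the chord, and a one-dimensional algorithm plays on it.

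**Related work.** The closest result is that of Lattimore (2021). Its information-theoretic proof pays for the entropy of $\theta$, which is of order $d$ on every body when the direction is unrestricted. For Thompson sampling with a fixed convex link, Bakhtiari et al. (2025) prove Bayesian regret $\tilde O(d^{5/2}\sqrt n)$ in the monotone case, and Li (2026) proves $\tilde O(d^{9/2}\sqrt n)$ in general. Without convexity, even a known link can force a long burn-in (Rajaraman et al., 2024).

General convex losses are harder than linear ones. Their minimax regret is $\tilde O(d^{3/2}\sqrt n)$ (Bakhtiari et al., 2026) and can be $\tilde\Omega(d^{4/3}\sqrt n)$ (Rajaraman and Han, 2026). For linear losses the worst-case rate is $\tilde\Theta(d\sqrt n)$ (Dani et al., 2008), and $O(\sqrt{dn\log N})$ is attainable with $N$ actions (Bubeck et al., 2012). Maiti et al. (2026) study how linear simple regret depends on the action set. We know of no earlier comparison of ridge and linear bandits that holds body by body.

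We borrow several devices. The Legendre weights in Section 2 come from highly smooth optimisation (Polyak and Tsybakov, 1990; Bach and Perchet, 2016). Lemma 6 is in the spirit of Bernoulli factories (Nacu and Peres, 2005). Lemma 8 uses online row sampling (Cohen et al., 2016). Lemma 9 is the one-dimensional kernel method of Bubeck et al. (2017).

**Notation.** Let $L=\lceil C_0\log n\rceil$. A quantity is *negligible* if it is at most $n^Ce^{-cL}$, with $c,C>0$ universal and independent of $C_0$. We take $C_0$ so large that all such quantities below are less than $n^{-4}$. An event holds *w.h.p.* if its complement has negligible probability, and $\approx$ denotes equality up to a negligible error. All the problems are affine invariant. By John's theorem we may assume in Sections 2–6 that $\mathbb B\subset\mathcal K\subset d\,\mathbb B$, where $\mathbb B$ is the unit ball. We write $\bar x=(1,x)\in\mathbb R^{d+1}$.

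## 2 Linear measurements of a ridge function

An *explorer* is a subroutine equipped with a point $o\in\mathcal K$, a vector $e$ with $\langle e,\theta\rangle\ne0$, and a set of signs $\mathcal S=\{1\}$ or $\{-1,1\}$. We require $o+se\in\mathcal K$ for $s\in\mathcal S$. Its task is to measure the unknown coordinate
$$
\rho(x)=\langle x-o,\theta\rangle/\langle e,\theta\rangle .
$$
It faces a fixed sequence of convex functions $\phi_t:\rho(\mathcal K)\to[0,1]$. In round $t$ it draws a proposal $\xi_t\in\mathcal K$ from a law $Q_t$ of its choice. It then sees $Y_t=2B_t\phi_t(\rho(\xi_t))$, where the $B_t$ are independent fair bits. For an interval $I$ of rounds, put
$$
\Phi_I(y)=\sum_{t\in I}\big(\phi_t(y)-\phi_t(0)\big),\qquad
\operatorname{cost}(I)=\sum_{t\in I}\int\big(\phi_t(\rho(\xi))-\phi_t(0)\big)\,dQ_t(\xi).
$$

Let $\sigma=1/(20L)$ and $\kappa=\sigma/(2L)$. Let $P_j$ be the Legendre polynomials on $[0,1]$, which satisfy $\int P_j^2=1/(2j+1)$, $|P_j|\le1$ and $|P_j'(0)|=j(j+1)$. Draw $Z\sim\mathcal N(0,1)$ and an independent uniform $\lambda\in[0,1]$. The *probe* of $x\in\mathcal K$ with scale $r\in(0,1]$ and sign $s\in\mathcal S$ is the pair
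$$
\xi=o+sr\big(\tfrac12+\sigma Z\big)e+\kappa\lambda(x-o),\qquad
\omega=\frac1\kappa\sum_{j=0}^L(2j+1)P_j'(0)P_j(\lambda),
$$
except that $\xi=o$ when $|Z|>L$. The point $\xi$ is a convex combination of $o$, $o+se$ and $x$. Moreover $|\omega|\le\omega_{\max}=(L+1)^4/\kappa$, and $\mathbb E[\omega\,p(\lambda)]=p'(0)/\kappa$ for every polynomial $p$ of degree at most $L$.

**Lemma 5.** *For every convex $\phi:\rho(\mathcal K)\to[0,1]$ there is a number $c=c(\phi,sr)\in[-3,3]$ with the following properties whenever $|\rho(x)|\le r$:*

- *(a) $\mathbb E[\omega\,\phi(\rho(\xi))]\approx c\,\rho(x)/(sr)$.*
- *(b) $\phi(sr/3)-\phi(0)\le c/3$.*
- *(c) Up to a negligible error, $\mathbb E[\phi(\rho(\xi))]-\phi(0)\le\alpha c$, where $\alpha\in[0,1]$ does not depend on $\phi$.*

*Proof.* Let $\psi(y)=\phi(sry)$ on $[0,1]$. Let $\bar\psi$ agree with $\psi$ on $[0.4,0.6]$ and continue along its tangents outside. Then $\bar\psi$ is convex and $3$-Lipschitz. Put $v=\rho(x)/(sr)$ and $X=\frac12+\sigma Z+\kappa\lambda v$. When $|Z|\le L$ we have $X\in[0.4,0.6]$ and $\phi(\rho(\xi))=\bar\psi(X)$. Define
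$$
F(y)=\mathbb E\big[\bar\psi(\tfrac12+\sigma Z+y)\big],\qquad c=F'(0).
$$
Gaussian integration by parts and Cauchy–Schwarz give $|F^{(j+1)}|\le3\sqrt{j!}\,\sigma^{-j}$. Hence on $[-\kappa,\kappa]$ the function $F$ is within $3\kappa(\kappa/\sigma)^L$ of its Taylor polynomial of degree $L$. So $\mathbb E[\omega F(\kappa\lambda v)]\approx cv$, which is (a).

Let $m\le c$ be the least slope of $\bar\psi$. Convexity gives $\psi(y)-\psi(0)\le my$ on $[0,0.4]$, which proves (b). For $X\in[0.4,0.6]$ it also gives
$$
\psi(X)-\psi(0)\le mX+0.2\big(\bar\psi'(X)-m\big).
$$
The last term is non-negative and bounded. The interval $[\frac12-\sigma L,\frac12+\sigma L]$ contains $X$ w.h.p. On it, the density of $X$ is at most $e^{L\kappa/\sigma}<2$ times that of $\frac12+\sigma Z$. Put $\alpha=\mathbb E[X]\in[0.4,0.6]$. Up to a negligible error, the left side of (c) is then at most $\alpha m+0.4(c-m)\le\alpha c$. ∎

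The next lemma turns bounded unbiased estimates into Gaussian ones. Put $\nu=12L$.

**Lemma 6.** *There is a randomised map on $[-3,3]^L$ with the following property. If $\mathbb E[V_j\mid V_1,\dots,V_{j-1}]\approx v$ for every $j$, then the image of $(V_1,\dots,V_L)$ is within negligible total variation distance of $\mathcal N(v,\nu^2)$.*

*Proof.* Define the Hermite polynomials by $\sum_j\mathrm{He}_j(z)t^j/j!=e^{zt-t^2/2}$. They are orthogonal under the standard Gaussian measure, with squared norms $j!$. They also satisfy $\sum_j|\mathrm{He}_j(z)|t^j/j!\le e^{|z|t+t^2/2}$ for $t\ge0$. Put
$$
R(z)=\sum_{j=0}^L\frac{\mathrm{He}_j(z)}{j!\,\nu^j}\,V_1\cdots V_j .
$$
Taking $t=3/\nu$ shows that $R>0$ on $[-L,L]$. Under the Gaussian measure, $R$ has mean $1$ and second moment at most $2$. So the integral of $|R|$ outside $[-L,L]$ is negligible.

Sample $z\in[-L,L]$ with density proportional to $R(z)e^{-z^2/2}$ and return $\nu z$. By orthogonality, the average of $R$ over $(V_j)$ is within negligible $L^2$ distance of $e^{zv/\nu-v^2/(2\nu^2)}$. This is the density of $\mathcal N(v/\nu,1)$ relative to $\mathcal N(0,1)$. ∎

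It remains to remove the factor $c$, which the adversary controls.

**Lemma 7.** *For $r>0$, $q\in(0,1]$ and $H\ge1$ there is a subroutine $\mathrm{Measure}(x,r,q,H)$ that occupies a random interval of rounds. If $|\rho(x)|\le r$, then the following hold w.h.p., conditionally on the explorer's past.*

- *(a) For every initial segment $I$ of its rounds and every $s\in\mathcal S$,*
$$\max\Big\{\operatorname{cost}(I),\ q\,\Phi_I\big(s\min(r,1)/3\big)\Big\}\lesssim H+q|I|/H .$$
- *(b) Unless the game ends first, its output equals a suitably coupled variable with conditional law $\mathcal N(\rho(x),\nu^2r^2)$.*

*Proof.* If $r>1$, measure $o+(x-o)/r$ at scale $1$ and multiply by $r$. So assume $r\le1$ and put $v=\rho(x)/r$.

In each round propose $o$ with probability $1-q$. Otherwise choose uniformly a sign $s$ and one of three types: *clock*, *unit* or *target*. Probe $o+sre$ for the first two types and $x$ for the third, with scale $r$ and sign $s$. Let $T_s(I),A_s(I),A_s'(I)$ be the sums of $\omega Y_t$ over the rounds of $I$ with sign $s$ and these respective types. Put
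$$
c_s(I)=\frac q{3|\mathcal S|}\sum_{t\in I}c(\phi_t,sr),\qquad\tau=\lceil H^2/q\rceil .
$$
By Lemma 5(a) and Bernstein's inequality, there is a known $E\lesssim H$, exceeding every summand, such that w.h.p.
$$
\max\big\{|T_s(I)-c_s(I)|,\ |A_s(I)-c_s(I)|,\ |sA_s'(I)-v\,c_s(I)|\big\}\le E\quad\text{whenever }|I|\le\tau. \tag{1}
$$

Split time into windows. A window closes when it reaches length $\tau$ or when one of its clock sums reaches $20E$. In the second case it is *successful*. The subroutine ends after $L^2$ successful windows.

By (1), $c_s(I)\le22E$ on every initial segment $I$ of a window. Lemma 5(b,c) then bounds both quantities in (a) by $O(E)$ on such a segment. An initial segment $I$ of the whole call meets at most $L^2+1+|I|/\tau$ windows. This proves (a).

Suppose the $k$th successful window is closed by the sign $s$. Let $a_k=A_s/(20E)$ and $b_k=sA_s'/(20E)$, clipped to $[\frac12,\frac32]$ and $[-\frac32,\frac32]$ respectively. Under (1) the clipping has no effect.

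Let $\mathcal C$ record which rounds are clock rounds, together with their signs and outcomes. It determines the windows. Given $\mathcal C$, the other rounds are independent, and each is as likely to be a unit round as a target round. So the pairs $(a_k,b_k)$ are conditionally independent. Their unclipped values are at most $n$ in modulus. By Lemma 5(a) and Markov's inequality, w.h.p. over $\mathcal C$ we therefore have
$$
\mathbb E[b_k\mid\mathcal C]\approx v\,\bar a_k,\qquad\text{where }\bar a_k=\mathbb E[a_k\mid\mathcal C].
$$
The variable $V=\sum_{k\le L}b_k\prod_{j<k}(1-a_j)$ satisfies $|V|\le3$ and
$$
\mathbb E[V\mid\mathcal C]\approx v\sum_{k\le L}\bar a_k\prod_{j<k}(1-\bar a_j)=v\Big(1-\prod_{k\le L}(1-\bar a_k)\Big)\approx v .
$$
The $L^2$ windows provide $L$ conditionally independent variables of this kind. Apply Lemma 6 given $\mathcal C$ and multiply by $r$. Since $\mathcal C$ determines whether the call finishes in time, (b) follows. ∎

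**Finding the scale.** Suppose $\max_{\mathcal K}|\rho|\le2n^3$ and $r_0\ge1/n$. The subroutine $\mathrm{Scale}(x,r_0)$ starts at the least $r=2^jr_0\ge2n^3$. While $r>r_0$, it averages $64\nu^2L$ calls to Measure at scale $r$, which gives $\rho(x)$ to within $r/8$ w.h.p. It stops if the average exceeds $3r/8$ in modulus, and otherwise halves $r$. It makes $\lesssim1$ calls, and w.h.p. its final scale satisfies
$$
|\rho(x)|\le r,\qquad\text{and either}\quad r=r_0\quad\text{or}\quad r<4|\rho(x)|. \tag{2}
$$

## 3 Two auxiliary algorithms

Any Gaussian linear policy can be simulated by measuring few points. A *request* $(z,w)$ asks for a fresh sample from $\mathcal N(\ell(z),1/w)$.

**Lemma 8.** *Let a policy play $z_1,\dots,z_n$ on a linear bandit $\ell\in\mathcal L$ with standard Gaussian noise. One can attach random weights $w_i\in\{0\}\cup[2,\infty)$ such that*
$$
\mathbb E[w_i\mid z_1,\dots,z_n]=2\qquad\text{and}\qquad\mathbb E\,\#\{i:w_i>0\}\lesssim d .
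$$
*Moreover, up to negligible total variation error, the sequence $(z_i,w_i)$ can be generated online using only the requests $(z_i,w_i)$ with $w_i>0$.*

*Proof.* Write $\ell(z)=\langle\vartheta,\bar z\rangle$, so that $\|\vartheta\|\le2$. Put $\gamma=e^{-L}$ and
$$
V_i=\gamma I+\sum_{j\le i}\bar z_j\bar z_j^\top,\qquad p_i=\min\{1,L\,\bar z_i^\top V_i^{-1}\bar z_i\}.
$$
Let $w_i=2/p_i$ with probability $p_i$, and $w_i=0$ otherwise. Then $\sum_ip_i\le L\log\det(V_n/\gamma)\lesssim d$.

We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite $k\times k$ matrices of norm at most $1/L$ have means summing to $I$, then their sum dominates $I/2$ except with probability $ke^{-L/8}$. Condition on the actions and apply it to $\gamma I+\sum_{j\le i}\frac{w_j}2\bar z_j\bar z_j^\top$, conjugated by $V_i^{-1/2}$. Deterministic summands can be split into small pieces. It follows that w.h.p.
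$$
M_i:=2\gamma I+\sum_{j\le i}(w_j-1)\bar z_j\bar z_j^\top\succeq\gamma I\qquad\text{for all }i.
$$

The simulator maintains a vector $G_i$ whose law, given the simulated history and weights, is $\mathcal N(M_i\vartheta,M_i)$. Starting from $G_0\sim\mathcal N(0,M_0)$ makes a negligible error. At step $i$ it obtains $z_i$ from the policy and draws $w_i$. It gives up unless $M_i\succ0$.

If $w_i>0$, it adds $w_i\bar z_i$ times the answer to the request to $G_{i-1}$. In either case it now holds a vector $G\sim\mathcal N(M\vartheta,M)$, where $M=M_i+\bar z_i\bar z_i^\top$. Since $\bar z_i^\top M^{-1}\bar z_i<1$, it can set
$$
y_i=\bar z_i^\top M^{-1}G+\mathcal N\big(0,1-\bar z_i^\top M^{-1}\bar z_i\big),\qquad G_i=G-y_i\bar z_i .
$$
These are jointly Gaussian and uncorrelated, with laws $\mathcal N(\ell(z_i),1)$ and $\mathcal N(M_i\vartheta,M_i)$. Feeding $y_i$ to the policy completes the induction. ∎

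**Lemma 9.** *Let $\psi_t:[0,1]\to[0,1]$ be fixed convex functions. Suppose choosing $s_t$ reveals an unbiased estimate $Y_t\in[0,2]$ of $\psi_t(s_t)$. There is an algorithm such that, for all $s\in[0,1]$ and all stopping times $T\le n$,*
$$
\mathbb E\sum_{t\le T}\big(\psi_t(s_t)-\psi_t(s)\big)\lesssim\sqrt n .
$$

*Proof.* Run exponential weights $p_t$ with learning rate $n^{-1/2}$ on the multiples of $n^{-2}$ in $[\frac1n,1-\frac1n]$. Each $\psi_t$ is $2n$-Lipschitz on $[\frac1{2n},1-\frac1{2n}]$. Together with convexity, this shows that restricting the comparator to the grid costs $O(1)$.

Let $m_t$ be the mean of $p_t$. Let $k_t(\cdot\mid z)$ be the uniform density between $m_t$ and $z$, or on $[m_t,m_t+n^{-2}]$ if $|z-m_t|<n^{-2}$. Draw $s_t$ from $\bar k_t=\sum_zp_t(z)k_t(\cdot\mid z)$ and use the estimates $\hat\psi_t(z)=Y_tk_t(s_t\mid z)/\bar k_t(s_t)\ge0$. Conditionally on the past,
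$$
\mathbb E\langle p_t,\hat\psi_t\rangle=\mathbb E\psi_t(s_t),\qquad
\mathbb E\langle p_t,\hat\psi_t^2\rangle\le4\int_0^1\frac{ds}{\max(|s-m_t|,n^{-2})}\lesssim1 .
$$
The mean of $s_t$ is within $n^{-2}$ of $m_t$. Two applications of convexity give
$$
\mathbb E\hat\psi_t(z)\le\tfrac12\psi_t(z)+\tfrac12\psi_t(m_t)+O(1/n)\le\tfrac12\psi_t(z)+\tfrac12\mathbb E\psi_t(s_t)+O(1/n).
$$
Insert these bounds into the pathwise regret inequality for exponential weights and use optional stopping. ∎

## 4 The reduction

Call the losses *stationary* if every $f_t-f_1$ is a constant function. Define $\varepsilon$ by
$$
n\varepsilon=\begin{cases}\mathfrak L_n+\sqrt{dn}&\text{if the losses are known to be stationary,}\\ \mathfrak L_n+\mathfrak S_n+\sqrt{dn}&\text{otherwise.}\end{cases}
$$
Then $d\le n\varepsilon^2$. We aim for regret $\lesssim n\varepsilon$, so we may assume $\varepsilon\le1/(12\nu)$. Fix a policy $\mathcal A$ with regret at most $n\varepsilon$ under Gaussian noise. In the general case, also fix a policy $\mathcal B$ with simple regret at most $\varepsilon$ under noise of variance at most $1$.

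Let $u$ be an affine function of $\langle x,\theta\rangle$ with $u(\mathcal K)=[0,1]$. The *span* of a chord $[a,b]\subset\mathcal K$ is $|u(a)-u(b)|$.

**Proposition 10.** *There is a learner that stops at a time $T\le n$, with expected regret $\lesssim n\varepsilon$ up to time $T$ against every $x_\star$. With probability $1-O(1/n)$, either $T=n$ or it outputs a chord of span at least $1/16$.*

**Proposition 11.** *A learner that is given a chord of span at least $1/16$ can achieve expected regret $\lesssim n\varepsilon$ over the remaining rounds.*

*Proof of Theorem 2.* Running the two learners in turn gives the upper bound on $\mathfrak R_n$.

In the stochastic game with loss $f$, clip the noise $\eta_t$ to $[-L,L]$. W.h.p. this changes nothing. Given the noise, $f_t=(f+\eta_t+L)/(2L+1)$ is a stationary sequence for the adversarial game. This yields the upper bound on $\mathfrak R_n^{\rm sto}$. It also shows that $\mathfrak R_n^{\rm sto}\le(2L+1)\mathfrak R_n$ up to a negligible error.

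Finally, $\mathfrak L_n\le\mathfrak R_n^{\rm sto}$ because affine links are convex. The last display of the theorem follows from Fact 1. ∎

## 5 Proof of Proposition 10

Steps 1 and 2 analyse the learner, assuming three properties of a subroutine called a trial. Steps 3 and 4 construct trials for general and for stationary losses.

**Step 1: The searcher.** Start with the chord $[-v,v]$, where $v$ is uniform on the unit sphere. Since $\|\nabla u\|\ge1/(2d)$, its span is at least $n^{-3}$ with probability $1-O(1/n)$.

An epoch with chord $[a,b]$ uses two explorers, the *searcher* and the *watcher*. Both have $o=(a+b)/2$, $e=(b-a)/2$, $\mathcal S=\{-1,1\}$ and $f_t=\phi_t\circ\rho$. A fair coin decides whose proposal is played. Put $D=\max_{\mathcal K}|\rho|\le2n^3$. If $D\le16$, the span is already at least $1/16$.

The epoch ends when either explorer declares a point $x$ *far*. We will see that w.h.p. such a point has $|\rho(x)|>4$. The next epoch uses the chord $[o,x]$, which has at least twice the span. So there are $O(\log n)$ epochs. The searcher never consults the watcher, and we analyse it as if the watcher never interrupted it.

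The searcher keeps a *pool* of pairs $(x,U)$, with *labels* $U\in[1/n,\varepsilon^2]$. It passes through the levels $\delta=2^{-L}\varepsilon,\dots,\varepsilon/2,\varepsilon$. At level $\delta$ every call to Measure has $q=1$ and $H=1/\delta$. To *test* $x$ is to run $\mathrm{Scale}(x,8)$ and declare $x$ far if the result exceeds $8$. By (2), a declaration implies $|\rho(x)|>4$, and its absence implies $|\rho(x)|\le8$.

At level $\delta$ the searcher performs $L$ *trials* for each sign $\varsigma=\pm1$, which add pairs to the pool. It then tests every pool point whose label is at most $\delta^2$. If it completes the last level, the learner stops and outputs $[a,b]$.

Let $\Lambda=\{2^{-4},\dots,2^{-L}\}$ and $\operatorname{dev}_I(x)=\max_{\lambda\in\Lambda}|\Phi_I(\lambda\rho(x))|$. For every $y\in\rho(\mathcal K)$ with $|y|\ge1$,
$$
-|\rho(x)|\,\Phi_I(y)\le16D\operatorname{dev}_I(x). \tag{3}
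$$
To see this when $\rho(x)\neq0$, take the largest $\lambda\in\Lambda$ for which $y'=\lambda\rho(x)$ has $|y'|\le|y|$. Then $|y/y'|\le16D/|\rho(x)|$. Whatever the sign of $y'$, convexity and $\Phi_I(0)=0$ give $-\Phi_I(y)\le|y/y'|\,|\Phi_I(y')|$.

Call $(x,U)$ a *witness* if $|\rho(x)|>8$ and
$$
-\sqrt U\,\Phi_I(y)\lesssim\varepsilon\operatorname{dev}_I(x)\qquad\text{for all intervals }I\text{ and all }|y|\ge1. \tag{4}
$$
By (3), condition (4) holds whenever $\sqrt U\lesssim\varepsilon|\rho(x)|/D$.

If $D>16$, fix a *critical* level with $8\varepsilon\le\delta D\le16\varepsilon$ and a *critical* sign with $\min_{\mathcal K}\varsigma\rho=-D$. Trials will have the following properties.

- **(T1)** W.h.p., for every $v>0$, a trial adds $\lesssim nv$ pairs with label at most $v$.
- **(T2)** W.h.p., on every initial segment $I$ of a trial, $\operatorname{cost}(I)\lesssim n\varepsilon$ and $\Phi_I(\pm1/3)\lesssim n\delta$.
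- **(T3)** At the critical level and sign, with conditional probability at least $1/2$, a trial adds a witness or is cut short by a declaration or by the end of the game.

**Step 2: The watcher and the regret.** By (T1), level $\delta$ makes $\lesssim n\delta^2$ tests after its trials. Lemma 7 and (T2) show that the searcher's cost is $\lesssim n\varepsilon$. They also give a known $\Gamma\lesssim1$ with $\Phi_I(\pm1/3)\le\Gamma n\delta$ on every initial segment $I$ of the level. By convexity,
$$
|\Phi_I(y)|\le\Gamma n\delta\ \text{ for }|y|\le\tfrac13,\qquad\quad-\Phi_I(y)\le3|y|\,\Gamma n\delta\ \text{ for all }y. \tag{5}
$$
Summing (T1) over dyadic $v$ shows that the pool satisfies
$$
\sum\frac1{nU}\lesssim1,\qquad\sum\frac1{\sqrt U}\lesssim n\varepsilon. \tag{6}
$$

The watcher restarts at each level, and watches the pairs already in the pool that have $U>\delta^2/4$. For each such pair and each $\lambda\in\Lambda$, it proposes $o+\lambda(x-o)$ with probability $\pi_U=1/(\Gamma'nU)$, and proposes $o$ with a further probability $\pi_U$. By (6), some $\Gamma'\lesssim1$ makes these probabilities sum to at most $1$. The remaining probability goes to $o$.

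Importance weighting and Freedman's inequality estimate $\Phi_I(\lambda\rho(x))$, on all initial segments $I$ of the level, with error $\lesssim\sqrt{n/\pi_U}+1/\pi_U$. Bound this error by $\Gamma''n\sqrt U$, where $2\Gamma\le\Gamma''\lesssim1$. The watcher declares $x$ far when an estimate exceeds $2\Gamma''n\sqrt U$ in modulus. In that case (5) forces $|\lambda\rho(x)|>1/3$, and hence $|\rho(x)|>4$.

Up to and including the round of a declaration, every watched pair satisfies
$$
\operatorname{dev}_I(x)\lesssim n\sqrt U. \tag{7}
$$
The watcher's cost is therefore $\lesssim\sum\pi_U\,n\sqrt U\lesssim n\varepsilon$.

The expected regret in the epoch is the expectation of half the two costs plus the regret of $o$. It remains to bound $-\Phi_I(y)$ for $y=\rho(x_\star)$ on each level. By (5) this is $\lesssim n\varepsilon$ if $|y|\le16$, and in particular if $D\le16$. When $D>16$, the same is true at all levels up to and including the critical one.

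By (T3), w.h.p. the pool contains a witness $(x,U)$ once the critical trials are complete. Testing a witness ends the epoch. So the witness is watched at every later level that is reached, and (4) and (7) give $-\Phi_I(y)\lesssim n\varepsilon$ there. Since $U\le\varepsilon^2$, the last level cannot be completed without a declaration. Thus w.h.p. the learner outputs a chord only when $D\le16$.

**Step 3: Trials for general losses.** Put $p=128\nu^2\delta^2\le1$ and simulate $n$ steps of $\mathcal B$. When it plays $z_i$, draw a uniform $J_i\in[0,1]$ and proceed as follows.

1. Add $z_i$ to the pool with label $\max(J_i/512,1/n)$, provided this is at most $\varepsilon^2$.
2. If $1/(8n)\le J_i\le p$, test $z_i$. If it is not declared far, call Measure at scale $8$ to obtain a value $X$, and reply $\frac12+\varsigma\delta X/p$.
3. For other values of $J_i$, reply $\frac12$. This uses no rounds.

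Finally, add the recommendation of $\mathcal B$ with label $1/n$. Chernoff's bound gives (T1) and shows that there are $\lesssim n\delta^2$ calls. Lemma 7 then gives (T2).

For (T3), consider an ideal bandit with $p(z)=\max\{p,2\delta^2\rho(z)^2\}$. It replies $\frac12+\varsigma\delta X/p(z_i)$ when $J_i\le p(z_i)$, where $X\sim\mathcal N(\rho(z_i),64\nu^2)$. Otherwise it replies $\frac12$. At the critical level $p(z)\le1$, and the mean reply $\frac12+\varsigma\delta\rho$ belongs to $\mathcal L$. The variance is at most
$$
\delta^2\big(\rho(z)^2+64\nu^2\big)/p(z)\le1 .
$$
By Markov's inequality and a union bound, with probability at least $5/8$ the ideal run has simple regret at most $4\varepsilon$ and has $\min_iJ_i\ge1/(8n)$. Work on this event.

A point that passes a test has $p(z)=p$. By Lemma 7(b), the trial can therefore be coupled to agree with the ideal run w.h.p., until it is cut short or until some step has
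$$
p<J_i\le2\delta^2\rho(z_i)^2 .
$$
At such a step $|\rho(z_i)|>8$ and $1/(8n)\le J_i\le512\,\varepsilon^2\rho(z_i)^2/D^2$. So $z_i$ enters the pool and is a witness.

If the two runs agree to the end, the recommendation has $|\rho|\ge D-4\varepsilon/\delta\ge D/2$. Its label is $1/n\le\varepsilon^2$, so it is a witness. This proves (T3).

**Step 4: Trials for stationary losses.** Here we must use $\mathcal A$. Write $\Phi(y)=\phi_t(y)-\phi_t(0)$, which does not depend on $t$. Write $\operatorname{dev}(x)$ for $\operatorname{dev}_I(x)$ with $|I|=1$. Put $c_s=c(\phi_t,s)$ and $c_*=\max(c_1,c_{-1})$. Lemma 5(b) and convexity give
$$
\Phi(\pm1/3)\le c_*/3,\qquad\Phi(y)\ge-c_*|y|\ \text{ for all }y. \tag{8}
$$

*Samples.* We first produce unit-variance Gaussian samples with intended mean $\delta'\rho(z)$, where $\delta'\in[\delta,2\delta]$ is fixed during the trial. We write $\beta(z)$ for a bound on their bias.

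If $n\delta^2\le2^{-24}$, use pure noise, with $\delta'=\delta$ and $\beta(z)=\delta|\rho(z)|$. This takes no rounds.

Otherwise, first probe $o+se$ at scale $1$ with uniformly random signs. Continue until the sum of $\omega Y_t$ for one sign $s$ reaches $\Gamma_0n\delta$. Here $24\nu\omega_{\max}\le\Gamma_0\lesssim1$ is chosen so that this threshold is at least twenty times the Bernstein error, which is $\lesssim\sqrt n$. If this takes $\tau$ rounds, put $\hat c=2\Gamma_0n\delta/\tau$. W.h.p.,
$$
0.95\,\hat c\le c_s\le c_*\le1.1\,\hat c ,
$$
and $|I|c_*\lesssim n\delta$ on every initial segment $I$ of this calibration.

Put $\pi=48\nu\omega_{\max}\delta/\hat c\le1$ and generate a variable $V$ as follows. With probability $\pi$, spend one round, in which a fair coin chooses between $o$ and the probe of $o+(z-o)/16$ with scale $1$ and sign $s$. Set $V=s\omega Y_t/\omega_{\max}$ if the probe was proposed, and $V=0$ in every other case. Since $\mathbb E[\omega]=0$, the mean of $V$ does not depend on the round.

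Apply Lemma 6 to $L$ such variables and divide by $\nu$. By Lemma 5(a), when $|\rho(z)|\le16$ the result is negligibly far from $\mathcal N(\delta'\rho(z),1)$, with $\delta'=1.5\,\delta c_s/\hat c$. For these points put $\beta(z)=0$.

When $|\rho(z)|>16$ and $|Z|\le L$, the coordinate $\rho(\xi)$ of the probe lies between $s(\frac12+\sigma Z)$ and $\rho(z)/16$. Convexity, (8) and Lemma 5(c) applied to $x=o$ give $\mathbb E|\Phi(\rho(\xi))|\lesssim c_*|\rho(z)|+\operatorname{dev}(z)$. So we may take
$$
\beta(z)=\Gamma_1\delta\big(|\rho(z)|+\operatorname{dev}(z)/c_*\big)\qquad\text{for some }\Gamma_1\lesssim1 .
$$
For every $z$, the positive parts of the costs incurred by one sample have expected sum $\lesssim\delta+\beta(z)$.

*The trial.* Simulate $\mathcal A$ through Lemma 8. On a request $(z,w)$, draw a uniform $J\in[0,1]$ and add $z$ to the pool with label
$$
\max\big\{1/n,\ J\min(1/w,\varepsilon^2)\big\}.
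$$
Then answer $\frac12+\varsigma X$, where $X$ is the average of $\lceil w\rceil$ samples plus Gaussian noise that brings its variance to $1/w$. At the end, add the average of the simulated actions with label $1/n$.

Abandon the trial if a request would take the total weight above $64n$, or the number of requests above $32$ times the bound in Lemma 8. Also abandon it if the importance-weighted estimate of its sampling cost exceeds $\Gamma_2n\varepsilon$, for a large $\Gamma_2\lesssim1$. This estimate has error $\lesssim\sqrt n$.

The first two caps give $\sum\max(w,\varepsilon^{-2})\lesssim n$, and Chernoff's bound gives (T1). Sampling uses $\lesssim n\pi+1$ rounds w.h.p., so $|I|c_*\lesssim n\delta$ throughout the trial. Now (8), Lemma 5(c) and the third cap give (T2).

For (T3), call a request *suspect* if $\beta(z)^2>2^{-16}/n$. This implies $|\rho(z)|>16$. At the critical level, (3) and (8) give
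$$
-\beta(z)\Phi(y)\lesssim\varepsilon\operatorname{dev}(z)\qquad\text{for }|y|\ge1 .
$$
A suspect request with $J\le2^{16}w\beta(z)^2$ has label at most $2^{16}\beta(z)^2$, and so is a witness. Say the run is *spoilt* once $\sum w\beta(z)^2$ over suspect requests exceeds $2^{-10}$. The variables $J$ do not affect the run. Hence the probability that it is spoilt without adding a witness is at most $e^{-64}$.

Before the run is spoilt, $\sum w\beta(z)^2\le2^{-9}$ over all requests. By Cauchy–Schwarz, the positive parts of its costs have expected sum $\lesssim n\delta+\sqrt n$. So the cost cap is hit before then with probability at most $1/32$.

Ignore that cap and stop the run when it is spoilt. By the chain rule and Pinsker's inequality, it is within total variation $1/32$ of the similarly stopped exact simulation on $\frac12+\varsigma\delta'\rho\in\mathcal L$. In the exact simulation, each remaining cap is hit with probability at most $1/32$. Its average action has $|\rho|\ge D/2$, and so is a witness, with probability at least $3/4$. The failure probabilities sum to less than $1/2$, which proves (T3). ∎

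## 6 Proof of Proposition 11

**Step 1: Epochs.** Let $[a,b]$ be the current chord, and orient $u$ so that $u(a)<u(b)$. The learner maintains numbers $h_a,h_b$, initially $1$, such that w.h.p.
$$
u(a)\le h_a,\qquad1-u(b)\le h_b .
$$
Each epoch ends by replacing one endpoint and dividing its bound by $32$. The span $W$ therefore stays at least $1/32$. An endpoint is *retired* once its bound is below $2^{14}\varepsilon$, so there are $O(\log n)$ epochs.

Within an epoch, define $\rho$ by $o=a$ and $e=b-a$. Then $|\rho|\le32$. Write $f_t=\psi_t\circ\rho$. A fresh copy of the algorithm of Lemma 9 chooses $s_t\in[0,1]$, and a fair bit $M_t$ is drawn. If $M_t=1$, the learner plays $(1-s_t)a+s_tb$. Otherwise a second fair coin selects an endpoint, which is replaced in this formula by the proposal of its explorer. The algorithm of Lemma 9 is fed $2M_t\psi_t(s_t)$.

The sequence $(s_t,M_t)$, continued to round $n$, does not depend on the explorers. Conditionally on it, the explorer of $a$ is in the setting of Section 2, with $\mathcal S=\{1\}$ and
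$$
\phi_t(y)=(1-M_t)\,\psi_t\big(s_t+(1-s_t)y\big).
$$
The explorer of $b$ is symmetric. A retired explorer always proposes its own endpoint.

**Step 2: Moving an endpoint.** Suppose $h=h_a\ge2^{14}\varepsilon$. Put $\delta=256\varepsilon/h$ and $\ell=\frac12+\delta\rho\in\mathcal L$. The gap $\Delta(z)=\ell(z)-\min\ell=\delta u(z)/W$ satisfies
$$
\delta u(z)\le\Delta(z),\qquad\delta|\rho(z)|\le\Delta(z)+32\delta h. \tag{9}
$$
Every call to Measure will have a scale $r\ge h$, and will use
$$
q=h/\min(r,1),\qquad H=q/\varepsilon\in[1,1/\varepsilon].
$$
Call $H$ the *price* of the call.

A *run* simulates $\mathcal A$ on $\ell$ through Lemma 8 and returns the average action. To answer a request $(z,w)$, it first obtains $r$ from $\mathrm{Scale}(z,h)$. It then averages $\lceil\nu^2r^2\delta^2w\rceil$ calls at scale $r$, converts the result to an estimate of $\ell(z)$, and adds noise to make the variance $1/w$. By (2), $r\le\max(h,4|\rho(z)|)\le128$. By (9), the price of the request is
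$$
\lesssim1/\varepsilon+w\delta r\lesssim1/\varepsilon+w\big(\varepsilon+\Delta(z)\big).
$$
By Lemma 8, the sum of these bounds in an exact simulation has expectation $\lesssim d/\varepsilon+n\varepsilon\le2n\varepsilon$. Abandon the run, returning $a$, if its total price would exceed eight times this bound on the expectation.

Markov's inequality and (9) show that, with conditional probability at least $1/2$, a run is cut short by the end of the game or returns a point with $u\le4\varepsilon/\delta=h/64$.

The explorer performs $L$ runs, so w.h.p. one of its candidates has $u\le h/64$. That candidate has $|\rho|\le32h$. The explorer applies $\mathrm{Scale}(\cdot,h)$ to each candidate and discards those with scale above $128h$. It estimates $\rho$ at the others to within $h/128$, using $\lesssim1$ calls. The candidate with the least estimate has $u\le h/32$. It replaces $a$, and the epoch ends.

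The total price is $\lesssim n\varepsilon$, and $q/H=\varepsilon$ in every call. Convexity gives $\Phi_I(h/3)\le q\,\Phi_I(\min(r,1)/3)$. Summing Lemma 7(a) over the calls shows that w.h.p., on every initial segment $I$ of the epoch,
$$
\operatorname{cost}(I)\lesssim n\varepsilon,\qquad\Phi_I(h/3)\lesssim n\varepsilon. \tag{10}
$$

**Step 3: The regret.** Let $I$ be the epoch. By (10) and its counterpart for $b$, the learner's expected loss exceeds $\mathbb E\sum_{t\in I}\psi_t(s_t)$ by $\lesssim n\varepsilon$. If $y=\rho(x_\star)\in[0,1]$, Lemma 9 completes the bound.

By symmetry, the remaining case is $y<0$, where $|y|\le32h$. Lemma 9 bounds the regret against $a$. So it suffices to bound $|y|\,\mathbb E\sum_{t\in I}\mu_t$, where $\mu_t=(\psi_t(0)-\psi_t(y))/|y|$.

Every secant slope of $\psi_t$ on $[0,1]$ is at least $\mu_t$. In particular $\mu_t\le1$, which suffices if $a$ is retired. Otherwise,
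$$
\mu_t=s_t\mu_t+(1-s_t)\mu_t\le\big[\psi_t(s_t)-\psi_t(0)\big]+\frac3h\Big[\psi_t\big(s_t+(1-s_t)\tfrac h3\big)-\psi_t(s_t)\Big].
$$
The bit $M_t$ is independent of $s_t$ and of the event $\{t\in I\}$. Hence Lemma 9 and (10) give
$$
|y|\,\mathbb E\sum_{t\in I}\mu_t\le|y|\,\mathbb E\sum_{t\in I}\big(\psi_t(s_t)-\psi_t(0)\big)+\frac{6|y|}h\,\mathbb E\,\Phi_I(h/3)\lesssim n\varepsilon .
$$
Summing over the epochs proves the proposition. ∎

## 7 Proofs of Fact 1 and Corollary 3

*Proof of Fact 1.* Choose coordinates in which the least-volume ellipsoid containing $\mathcal K$ is $\mathbb B$. By John's theorem there is a random unit vector $v\in\mathcal K$ with $\mathbb E[v]=0$ and $\mathbb E[vv^\top]=I/d$. Let $\ell_v(x)=\frac12-\Delta\langle v,x\rangle$, where $\Delta=\frac14\sqrt{d/n}$.

The relative entropy between the interactions with the constant loss $\frac12$ and with $\ell_v$ is at most $n\Delta^2/(2d)=1/32$ on average over $v$. So their total variation distance averages at most $1/8$. Under the constant loss, the sum $\sum_t\langle v,x_t\rangle\in[-n,n]$ has mean zero. Under $\ell_v$ its mean is therefore at most $n/4$. The average regret is at least $3n\Delta/4\ge\sqrt{dn}/6$. ∎

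*Proof of Corollary 3.* It suffices to show that $\mathfrak L_n^{\rm var}\lesssim\sqrt{dn\log N}$. We use elimination with robust estimates, as in Camilleri et al. (2021).

For any subset of the $N$ points, the theorem of Kiefer and Wolfowitz (1960) gives a law on it whose matrix $V=\mathbb E[\bar x_t\bar x_t^\top]$ satisfies $\bar x^\top V^+\bar x\le d+1$ on the subset. Draw $x_t$ from this law and observe $y_t$. Then $\bar x^\top V^+\bar x_ty_t$ has mean $\ell(x)$ and second moment at most $2(d+1)$. Medians of means therefore estimate all the losses to within $\Delta$ w.h.p., using $\lesssim d\log N/\Delta^2$ rounds.

Do this for $\Delta=1,\frac12,\dots$, discarding each time the points whose estimates exceed the least by more than $2\Delta$. Each of the $O(\log n)$ phases has regret $\lesssim1+\Delta\min(n,d\log N/\Delta^2)\lesssim\sqrt{dn\log N}$. ∎

## 8 Proof of Theorem 4

Write points as $(x,z)\in\mathbb R^d\times\mathbb R$, and let $e_1,\dots,e_d$ be the standard basis. Let $\mathcal K$ be the convex hull of the ball $\mathbb B\times\{0\}$, the $2d$ points $(\pm de_i,1)$ and the point $(0,-1/d)$.

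**Step 1: Linear losses.** Let $\ell(x,z)=\ell_0+\langle\vartheta,x\rangle+\beta z$. Treat the $2d+1$ points as arms, and the ball as one more arm with value $\ell_0-\|\vartheta\|$. Run successive elimination with medians of means and accuracies $\Delta=1,\frac12,\dots$, down to $\sqrt{d/n}$. Then commit to a survivor.

Active arms have gap $O(\Delta)$, so comparing them costs $\lesssim d/\Delta$ per phase. While the ball is active, we must also find a point of it within $\Delta$ of its value. We show that this can be done at the same cost.

Put $m=\max(\|\vartheta\|,\Delta)$. Since the ball is active, $\min\ell\ge\ell_0-O(m)$. Evaluating $\ell$ at $(0,-1/d)$ gives $\beta\le O(dm)$. So each point $(\pm de_i,1)$ has gap at most $\min\{1,O(dm)\}$. Estimating their losses to within $\sqrt d\,\zeta$ takes $\lesssim d+\zeta^{-2}$ rounds and gives $\|\hat\vartheta-\vartheta\|\le\zeta$.

Halve $\zeta$ from $1$ until $16\zeta^2\le\Delta\max(\|\hat\vartheta\|,\Delta)$. At that moment $\Delta m/128\le\zeta^2\le\Delta m/8$. The minimiser of $\langle\hat\vartheta,\cdot\rangle$ on the ball exceeds the ball's value by at most $\min(2\|\vartheta\|,2\zeta^2/\|\vartheta\|)\le\Delta$. The regret incurred is $\lesssim d+dm/\zeta^2\lesssim d/\Delta$. Summing over the phases gives $\mathfrak L_n^{\rm var}\lesssim\sqrt{dn}$.

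**Step 2: Two directions.** Let $\vartheta$ be uniform on $\{\pm\gamma\}^d$ with $\gamma^2=d/(40n)$, and put
$$
f(x,z)=\tfrac14+\langle\vartheta,x\rangle+\tfrac12z_+,\qquad z_+=\max(z,0).
$$
On $\mathcal K$ we have $\|x\|\le\min(d,1+dz)$, as can be checked on its generators. Since $d\|\vartheta\|\le1/4$, the function $f$ takes values in $[0,1]$.

Let $x'$ be the projection of $x$ onto $\mathbb B$, so that $\|x-x'\|\le dz_+$. Then $\min f=\frac14-\|\vartheta\|$ and
$$
f(x,z)-\min f\ \ge\ \frac{z_+}4+\frac{\|\vartheta\|}2\Big\|x'+\frac\vartheta{\|\vartheta\|}\Big\|^2\ \ge\ \frac{z_+}4+\frac{\|\vartheta\|}{2d}\,\#\{i:\vartheta_ix_i\ge0\}.
$$
We may assume that the regret is at most $d\sqrt n$ for every $\vartheta$. Since $\|x\|^2\le2+2d^2z_+$, it follows that
$$
\mathbb E\sum_t\|x_t\|^2\le2n+8d^3\sqrt n\le10n .
$$
The relative entropy caused by flipping $\vartheta_i$ is $2\gamma^2\,\mathbb E\sum_tx_{t,i}^2$, which averages at most $1/2$ over $i$. By Pinsker's inequality, in each round the event $\vartheta_ix_{t,i}\ge0$ has probability at least $1/4$ on average over $i$ and $\vartheta$. The average regret is therefore at least $n\|\vartheta\|/8\ge d\sqrt n/51$. ∎
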